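# THE HALF DERIVATIVE OF OPTIMAL NULL CONTROLS IN PARABOLIC BOUNDARY CONTROL PROBLEMS WITH STRONGLY CONVEX COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parabolic systems which are null controllable in every time are steered exactly to zero with an autonomous convex cost, strongly convex in the control. Under growth and feasibility conditions which allow pointwise control constraints, the optimal control has half a time derivative up to the final time, in the sense of $B^{1/2}_{2,\infty}$. For costs with Lipschitz gradient, the obstruction to further regularity is exactly the Hamiltonian. For the heat equation controlled from an open part of a smooth boundary, and such a cost of the form $g(y)+h(u)$, the optimal control has infinite quadratic variation for an open dense set of initial states. If the cost is quadratic, its Sobolev exponent is a half-integer for every nonzero initial state, so it is never smooth up to the final time.

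## 1. INTRODUCTION

Building on Fattorini's model [8], Barbu [1] proved a maximum principle for convex control problems governed by

$$y'=Ay+Bu,\qquad 0<t<T, \tag{1.1}$$

where $B$ is unbounded but $\|e^{tA}B\|$ is integrable. His theorem leaves out a prescribed final state, since its interiority condition would then require exact controllability. It also needs controls in $L^p$ with $p$ large, namely $p>8$ in his Dirichlet example.

This paper treats the end condition $y(T)=0$. It is known that for point targets the costate should be sought on $[0,T[$ only (see [9], [18]). The optimality system then gives no direct information at $t=T$, and the question is what the optimal control does there.

For the heat equation, computations of the null control of minimal $L^2$ norm (the HUM control) show rapid oscillations near $T$; see [2], [16]. Micu and Zuazua [15] proved that, in one dimension and for initial states with a single Fourier mode, the terminal costate lies in no Sobolev space of negative order. For time reversible equations, smooth data give smooth HUM controls once a smooth cut-off in time is inserted [4], [7], but those proofs rest on exact controllability. Christof [3] constructed a one-dimensional terminal tracking problem whose bang-bang solution switches infinitely often. We know of no earlier determination of the time regularity of optimal null controls in a general domain, even for the $L^2$ cost.

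Our answer rests on an identity. Extend the optimal control $u$ by zero after $T$. For the cost $\frac12\int\|u\|^2dt$ and $0<a<T$, it reads

$$\frac12\int_a^T\|u(t+\tau)-u(t)\|^2dt=\mathcal H\,\tau+O(\tau^2),\qquad \tau\downarrow0, \tag{1.2}$$

where $\mathcal H$ is the constant value of the Hamiltonian. In finite dimensions, (1.2) records the jump of $u$ at $T$. A boundary null control of the heat equation cannot have such a jump (Lemma 2), so a positive Hamiltonian has to be produced by oscillation.

Theorem 1 gives the upper bound $O(\tau)$ for strongly convex, possibly nonsmooth costs, under growth and feasibility conditions. Theorem 2 gives the identity for costs with Lipschitz gradient. Theorem 3 treats every nonzero initial state when the cost is quadratic. Theorem 4 gives conditions under which $\mathcal H>0$ for generic data.

The proof of Theorem 1 adapts to the time variable the one-sided translations used by Savaré [17] for elliptic problems in Lipschitz domains. Differences in time are also the tool of [7]. The form of (1.2) recalls the energy defect of Duchon and Robert [6] for the Euler equations.

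The following notation is used throughout.

1° $E$ and $U$ are real Hilbert spaces and $W=E\times U$. The norm and scalar product are $|\cdot|$, $(\cdot,\cdot)$ in $E$, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ in $U$ and $W$.

2° $\|f\|_{a,b}$ is the $L^2$ norm on $]a,b[$ of a function with values in $E$, $U$ or $W$.

3° For $\tau>0$ we put $f_\tau(t)=f(t+\tau)$ and $\delta f=f_\tau-f$.

4° The quadratic variation $\mathrm{Var}_2(u;I)$ is the supremum of $\sum_j\|u(t_{j+1})-u(t_j)\|^2$ over finite increasing sequences in $I$.

5° The Sobolev exponent of a control is $s(u)=\sup\{s;\ u\in H^s(T/2,T;U)\}$. It involves no extension beyond $T$.

## 2. NULL CONTROLLABLE BOUNDARY CONTROL SYSTEMS

Let $A$ generate an analytic $C_0$-semigroup $S(t)$ on $E$. Let $E_{-1}$ be the dual of $D(A^*)$ with pivot space $E$; the pairing is again written $(\cdot,\cdot)$. The semigroup extends to $E_{-1}$, where its generator has domain $E$. Let $B\in L(U,E_{-1})$. In the notation of [1], $B$ is the operator $\Pi\Lambda$.

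**Assumption I.** There is $\alpha\in[0,1[$ such that $\|S(t)B\|_{L(U,E)}\le Ct^{-\alpha}$ for $0<t\le1$.

**Assumption II.** For all $T>0$ and $y_0\in E$, some $u\in L^2(0,T;U)$ steers (1.1) from $y_0$ to $y(T)=0$.

These two assumptions are always in force. The next one says that the singularity in Assumption I is attained by every input. It is used only where stated.

**Assumption III.** We have $\alpha>0$, and $\limsup_{t\to0}t^\alpha|S(t)Be|>0$ for every $e\in U\setminus\{0\}$.

A *pair with source* $f\in L^2(0,T;E_{-1})$ is a function $w=(y,u)\in L^2(0,T;W)$ such that $y\in H^1(0,T;E_{-1})$ and

$$y'=Ay+Bu+f .$$

A *trajectory* is a pair with source zero. The same terms are used on other intervals. A pair with $y(T)=0$ is always extended by zero for $t>T$, and is then a pair on $]0,\infty[$. If $w$ is a trajectory and $\eta$ is a Lipschitz scalar function, then $\eta w$ is a pair with source $\eta'y$.

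Write $\|f\|_-$ for the norm in $L^2(0,T;E_{-1})$. Analytic semigroups on Hilbert spaces have maximal $L^2$ regularity [5]. Applied in $E_{-1}$, this shows that $y(0)\in E$, $u$ and $f$ determine a unique pair, and

$$\|y\|_{0,T}+\|y'\|_-\le C\big(|y(0)|+\|u\|_{0,T}+\|f\|_-\big). \tag{2.1}$$

**LEMMA 1.** *Let $0<b<T$. There is a bounded linear operator*

$$R:E\times L^2(0,b;E_{-1})\to L^2(0,T;W)$$

*such that $R(y_0,f)$ is a pair with source $f$ (extended by zero), with $y(0)=y_0$ and $y(T)=0$. If $a\le b$ and $f=0$ on $]0,a[$, then $R(0,f)=0$ on $]0,a[$.*

*Proof.* Use the zero control until $c=(b+T)/2$. Since $S(c-b)$ maps $E_{-1}$ into $E$, we have $|y(c)|\le C(|y_0|+\|f\|_-)$. On $[c,T]$ use the null control of least norm. It depends linearly on $y(c)$, and boundedly by the closed graph theorem. Now apply (2.1). ∎

**LEMMA 2.** *Let Assumption III hold. If a trajectory satisfies $y(T)=0$ and $u(t)\to e$ in $U$ as $t\uparrow T$, then $e=0$.*

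*Proof.* For small $\rho>0$,

$$0=S(\rho)y(T-\rho)+\int_0^\rho S(s)Bu(T-s)\,ds .$$

Applying $AS(t)$ gives

$$S(t)Be=S(t+\rho)Be+AS(t+\rho)y(T-\rho)+\int_0^\rho AS(t+s)B\big(u(T-s)-e\big)ds .$$

The first two terms on the right stay bounded in $E$ as $t\to0$. By analyticity and Assumption I, $\|AS(r)B\|\le Cr^{-1-\alpha}$. Hence

$$\limsup_{t\to0}t^\alpha|S(t)Be|\le \frac C\alpha\sup_{0<s<\rho}\|u(T-s)-e\| .$$

Let $\rho\to0$ and use Assumption III. ∎

## 3. EXAMPLES

Let $\Omega\subset R^n$ be a bounded connected open set with $C^\infty$ boundary $\Gamma$, and let $\Gamma_0\subset\Gamma$ be open and nonempty. Take $E=L^2(\Omega)$ and $U=L^2(\Gamma_0)$, controls being extended by zero to $\Gamma$. The state equation is $y_t=\Delta y$.

**Dirichlet control.** For the condition $y|_\Gamma=u$ we have $A=\Delta$ on $H^2(\Omega)\cap H^1_0(\Omega)$ and $B^*\varphi=-\partial_n\varphi|_{\Gamma_0}$. The trace inequality

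$$\|\psi\|^2_{L^2(\Gamma)}\le C\|\psi\|_{L^2(\Omega)}\|\psi\|_{H^1(\Omega)}, \tag{3.1}$$

applied to $\nabla S(t)\varphi$, gives Assumption I with the well-known exponent $\alpha=3/4$.

**Neumann or Robin control.** For $\partial_ny+\beta y=u$, with a constant $\beta\ge0$, the operator $A$ is the Laplacian with the corresponding homogeneous condition, and $B^*\varphi=\varphi|_{\Gamma_0}$. Inequality (3.1) applied to $S(t)\varphi$ gives $\alpha=1/4$.

In both cases $A$ is self-adjoint, and Assumption II is the classical null controllability theorem [11], [13]. In the Dirichlet case we also use two standard refinements. There are null controls with $\|u\|_{L^\infty(\Gamma_0\times]0,T[)}\le C_T|y_0|$, and there are null controls with $\|u\|_{0,T}\le e^{C/T}|y_0|$ for $T\le1$. They follow from interior null controllability in an enlarged domain [10], [11] by taking traces, after the free equation has smoothed the datum.

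We check Assumption III. If $|S(t)Be|=o(t^{-\alpha})$, the Laplace transform gives $|(\lambda-A)^{-1}Be|=o(\lambda^{\alpha-1})$ as $\lambda\to+\infty$. Let $d$ be the distance to $\Gamma$. Extend $\psi\in C^\infty(\Gamma)$ to a collar so that it is constant along normals, and let $\theta\in C_0^\infty(R)$ equal $1$ near $0$. In the two cases put, respectively,

$$\varphi_\lambda=\psi\,d\,\theta(\sqrt\lambda\,d),\qquad \varphi_\lambda=\psi\,(1+\beta d)\,\theta(\sqrt\lambda\,d).$$

For large $\lambda$ we have $\varphi_\lambda\in D(A)$ and $B^*\varphi_\lambda=\psi|_{\Gamma_0}$. The function $(\lambda-\Delta)\varphi_\lambda$ is $O(\lambda^{1/2})$, respectively $O(\lambda)$, and is supported in a layer of width $O(\lambda^{-1/2})$. Its norm is therefore $O(\lambda^{1-\alpha})$, and

$$\langle e,\psi\rangle=\big((\lambda-A)^{-1}Be,(\lambda-A)\varphi_\lambda\big)\to0 .$$

Since $\psi$ is arbitrary, $e=0$. Thus *both systems satisfy Assumptions I, II and III.*

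## 4. CONVEX COST CRITERIA WITH FIXED END POINT

Given $T>0$ and $y_0\in E$, consider the problem: minimize

$$J(w)=\int_0^TL(y(t),u(t))\,dt \tag{P}$$

over trajectories with $y(0)=y_0$ and $y(T)=0$. Denote the infimum by $V(T,y_0)$. The hypotheses on the cost are as follows.

**(A)** The function $L:W\to]-\infty,+\infty]$ is lower semicontinuous, $L(0,0)=0$, and $L(y,u)-\frac m2\|u\|^2$ is convex for some $m>0$. Moreover,

$$L(y+z,u)\le L(y,u)+C\big(1+|y|^2+|z|^2+\|u\|^2\big). \tag{4.1}$$

**(B)** We have $V(T_0,y_0)<\infty$ for some $T_0<T$. For every $\varepsilon>0$, the function $V(\varepsilon,\cdot)$ is bounded above near the origin of $E$.

The condition $L(0,0)=0$ is a normalization; the origin need not minimize $L$. Control constraints are allowed through infinite values of $L$. By (A),

$$L(y,u)\ge\tfrac m4\|u\|^2-C(1+|y|). \tag{4.2}$$

By (2.1), $J$ is therefore coercive on the admissible trajectories. It is also strictly convex and lower semicontinuous there. So (P) has a unique solution $w=(y,u)$ whenever $V(T,y_0)<\infty$.

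**THEOREM 1.** *Assume (A) and (B). For each $a\in]0,T[$, the optimal control, extended by zero, satisfies*

$$\int_a^\infty\|u(t+\tau)-u(t)\|^2dt\le C\tau\qquad\text{for all }\tau>0. \tag{4.3}$$

*Consequently $u\in H^s(a,\infty;U)$ for all $s<1/2$, and $\int_a^Te^{c\|u(t)\|}dt<\infty$ for some $c>0$.*

The remaining results require a smooth cost.

**(C)** The function $L$ is finite and differentiable, and $\nabla L=(L_y,L_u)$ is Lipschitz on $W$.

Hypothesis (C) implies (4.1), and it implies (B) for all $T$ and $y_0$. Put

$$D(\tilde w,w)=L(\tilde w)-L(w)-\langle\nabla L(w),\tilde w-w\rangle .$$

Under (A) and (C),

$$\tfrac m2\|\tilde u-u\|^2\le D(\tilde w,w)\le C\|\tilde w-w\|^2. \tag{4.4}$$

**THEOREM 2.** *Assume (A) and (C), and let $w$ solve (P). There is a function $p$ on $[0,T[$ such that, for all $0<a<b<T$,*

$$w\in L^\infty(0,b;W)\cap H^1(a,b;W),\qquad p\in L^2(0,b;D(A^*))\cap H^1(0,b;E),$$

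$$p'=-A^*p+L_y(w),\qquad B^*p=L_u(w). \tag{4.5}$$

*The Hamiltonian $(p,Ay+Bu)-L(w)$ equals almost everywhere a constant $\mathcal H=\mathcal H(T,y_0)\ge0$. For each $a\in]0,T[$,*

$$\int_a^TD\big(w(t+\tau),w(t)\big)dt=\mathcal H\,\tau+O(\tau^2)\qquad\text{as }\tau\downarrow0. \tag{4.6}$$

*Furthermore:*

*(i) If $\mathcal H=0$, then $w\in H^1(a,\infty;W)$.*

*(ii) If $\mathcal H>0$, then $c\tau\le\|\delta u\|_{a,\infty}^2\le C\tau$ for small $\tau$, with $c>0$.*

*(iii) If $\mathcal H>0$ and Assumption III holds, then $\mathrm{Var}_2(u;[a,T[)=\infty$ and $s(u)=1/2$.*

Under (A) and (C), Theorems 1 and 2 put the optimal control in $L^r(0,T;U)$ for every $r<\infty$. Restricting the controls to such a space, as in [1], therefore changes neither the value nor the solution of (P).

We call $L$ *quadratic* if $L(w)=\frac12\langle Qw,w\rangle+\langle\ell,w\rangle$, where $\ell\in W$ and $Q$ is bounded and symmetric with $\langle Qw,w\rangle\ge m\|u\|^2$. Such a cost satisfies (A) and (C).

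**THEOREM 3.** *Let $L$ be quadratic, $T>0$ and $y_0\ne0$. There is an integer $k\ge0$ such that, for each $a\in]0,T[$, we have $u\in H^k(a,\infty;U)$ and*

$$c\tau\le\|\delta u^{(k)}\|^2_{a,\infty}\le C\tau\qquad\text{for small }\tau,$$

*with $c>0$. Under Assumption III, $u^{(k)}$ has infinite quadratic variation on $[a,T[$, and $s(u)=k+\frac12$.*

**THEOREM 4.** *Assume (A) and (C). Then $V$ is of class $C^1$ on $]0,\infty[\times E$, and $\mathcal H=-\partial V/\partial T$. Suppose in addition that either*

*(a) $L$ is quadratic, or*

*(b) $A$ is self-adjoint, $\alpha\le3/4$ and $L(y,u)=g(y)+h(u)$.*

*Then, for every $T$, the set of $y_0$ with $\mathcal H(T,y_0)>0$ is open and dense in $E$. For every $y_0\neq0$, the set of $T$ with $\mathcal H(T,y_0)>0$ is open and dense in $]0,\infty[$; in case (a) its complement is discrete.*

For costs independent of the state there is also a pointwise bound.

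**PROPOSITION 1.** *Assume (A), (C) and $L=h(u)$. Suppose that, for some $\gamma>0$, every $z\in E$ can be steered to zero in any time $r\le1$ by a control of $L^2$ norm at most $\exp(Cr^{-\gamma})|z|$. Then*

$$\|u(t)\|\le C\log\frac{2T}{T-t},\qquad 0\le t<T. \tag{4.7}$$

**Remark 1.** Assume (A), (C) and $L=h(u)\ge0$. Let $Ay_0=-\lambda y_0$ with $\lambda>0$ and $y_0\ne0$. Waiting for a time $\tau$ and using convexity gives

$$V(T+\tau,y_0)\le V(T,e^{-\lambda\tau}y_0)\le e^{-\lambda\tau}V(T,y_0).$$

Hence $\mathcal H\ge\lambda V(T,y_0)>0$ for every $T$.

We now apply the theorems to the model problem of [1], with the end condition added: minimize

$$\int_0^T\!\!\int_\Omega g(x,y)\,dx\,dt+\int_0^T\!\!\int_{\Gamma_0}h(u)\,d\sigma\,dt$$

for the Dirichlet system of Section 3, subject to $y(T)=0$. Let $g$ be measurable in $x$ and convex in $y$, with $|g(x,y)|\le Cy^2+\zeta(x)$ and $\zeta\in L^1(\Omega)$. Let $h$ be lower semicontinuous, strongly convex and finite near $0$; it may be $+\infty$ outside an interval.

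After subtraction of a constant, (A) holds. Because bounded null controls exist, (B) holds as soon as zero can be reached with finite cost before $T$. Theorem 1 then applies.

Suppose further that $h$ is finite, that $h'$ and $g_y(x,\cdot)$ are Lipschitz uniformly in $x$, and that $g_y(\cdot,0)\in L^2(\Omega)$. Then Theorems 2 and 4 apply. *For each $T$, the optimal control has infinite quadratic variation and Sobolev exponent $1/2$ for an open dense set of initial states.* This last conclusion holds for Neumann and Robin control as well.

For the HUM control, $\mathcal H(T,\cdot)$ is a continuous nonnegative quadratic form, so its zeros form a closed subspace. We obtain the following.

**COROLLARY.** *Let $u$ be the null control of minimal $L^2$ norm for the Dirichlet system of Section 3, with $y_0\neq0$. Then (4.3) and (4.7) hold, and $s(u)\in\{\frac12,\frac32,\frac52,\dots\}$. Moreover, $s(u)=\frac12$ and $u$ has infinite quadratic variation unless $y_0$ belongs to a proper closed subspace $N_T$ of $L^2(\Omega)$. This subspace contains no Dirichlet eigenfunction, and a given $y_0\ne0$ belongs to it only for a discrete set of $T$.*

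**Remark 2.** Assumption III cannot be dropped from Theorem 2(iii). For $B=I$ and self-adjoint $A$, the HUM control is smooth on $[0,T]$, and (1.2) comes from a jump at $T$. We do not decide whether the logarithm in (4.7) can be removed, and we prove no lower bounds in the presence of control constraints.

## 5. PROOF OF THEOREM 1

For $f\in L^2(0,a;E_{-1})$, let $\Psi(f)$ be the infimum of $J$ over pairs with source $f$, $y(0)=y_0$ and $y(T)=0$. The function $\Psi$ is convex, and $\Psi>-\infty$ by (2.1) and (4.2).

We claim that $\Psi$ is bounded above near $0$. By (B) there is a trajectory $(\bar y,\bar u)$ of finite cost which starts at $y_0$ and vanishes after $T_0$. Fix $T_1$ with $\max(a,T_0)<T_1<T$. With the control $\bar u$ and the source $f$, the state on $[0,T_1]$ is $\bar y+z$, where

$$\|z\|_{0,T_1}+|z(T_1)|\le C\|f\|_- .$$

For small $f$, the cost on $[0,T_1]$ is bounded by (4.1). By (B), the state $z(T_1)$ can then be steered to zero on $[T_1,T]$ with bounded cost. This proves the claim. Hence $\Psi$ has a subgradient at $0$, and

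$$\Psi(f)\ge J(w)-C\|f\|_-\qquad\text{for all }f. \tag{5.1}$$

Let $\chi(t)=\frac12\min(t^+/a,1)$ and $\tilde w=(1-\chi)w+\chi w_\tau$. Both $y$ and $y_\tau$ vanish at $T$, so $\tilde w$ is a pair joining $y_0$ to $0$. Its source $f=\chi'\delta y$ is supported in $[0,a]$, and $\|f\|_-\le C\tau$ because $y\in H^1(0,\infty;E_{-1})$.

By (A),

$$L(\tilde w)\le(1-\chi)L(w)+\chi L(w_\tau)-\tfrac m2\chi(1-\chi)\|\delta u\|^2 .$$

The function $L(w)$ is integrable and vanishes after $T$. Therefore

$$\int_0^\infty\chi\big(L(w_\tau)-L(w)\big)dt=\int_0^\infty\big(\chi(t-\tau)-\chi(t)\big)L(w(t))\,dt\le C\tau .$$

It follows that

$$\Psi(f)\le J(\tilde w)\le J(w)+C\tau-\tfrac m8\|\delta u\|^2_{a,\infty}.$$

Together with (5.1), this proves (4.3).

The $H^s$ assertion follows by integrating (4.3) against $\tau^{-1-2s}d\tau$ on $]0,1[$. For any bounded interval $I\subset[a,\infty[$, (4.3) also gives

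$$\frac1{|I|^2}\int_I\int_I\|u(t)-u(s)\|^2ds\,dt\le\frac2{|I|^2}\int_0^{|I|}C\tau\,d\tau=C .$$

So $\|u(\cdot)\|$ has bounded mean oscillation on $[a,T]$. It is exponentially integrable by the John–Nirenberg theorem [12]. ∎

## 6. PROOFS OF THEOREM 2 AND PROPOSITION 1

**The costate.** Let $\omega=(z,v)$ be a pair with $z(0)=z(T)=0$ whose source $f$ vanishes near $T$. By optimality, $\int_0^T\langle\nabla L(w),\omega\rangle dt$ is zero when $f=0$. In general this integral therefore depends only on $f$. By Lemma 1 it is a bounded linear functional on $L^2(0,b;E_{-1})$ for each $b<T$. Hence there is a unique $p\in L^2_{loc}([0,T[;D(A^*))$ such that, for all these pairs,

$$\int_0^T\langle\nabla L(w),\omega\rangle dt=-\int_0^T(p,f)\,dt. \tag{6.1}$$

Taking arbitrary $\omega\in C_0^\infty(]0,T[;W)$, with $f=z'-Az-Bv$, gives (4.5). The last assertion of Lemma 1 and (4.5) then give

$$\|p\|_{L^2(a,b;D(A^*))}+\|p'\|_{a,b}\le C\|\nabla L(w)\|_{a,T},\qquad 0\le a<b\le b_0<T. \tag{6.2}$$

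Here $C$ depends only on the system, $T$ and $b_0$.

**Boundedness before $T$.** For $c<T$ and almost every $t<c$,

$$\|B^*p(t)\|\le C(c-t)^{-\alpha}|p(c)|+C\int_t^c(s-t)^{-\alpha}|L_y(w(s))|\,ds. \tag{6.3}$$

To see this, apply $B^*S^*(\varepsilon)$ to the variation of constants formula for $p$ and let $\varepsilon\to0$.

Strong convexity and (C) give $m\|u\|\le\|B^*p\|+C(1+|y|)$. Using also the variation of constants formula for $y$, we find

$$\|w(t)\|\le C\big(1+|y_0|+(c-t)^{-\alpha}|p(c)|\big)+C\int_0^c|t-s|^{-\alpha}\|w(s)\|\,ds .$$

By Young's inequality, $w\in L^r(0,c)$ implies $w\in L^{\tilde r}(0,\tilde c)$ whenever $\tilde c<c$ and $0\le1/r-1/\tilde r<1-\alpha$. Start from $r=2$ and use (6.2) to bound $|p(c)|$. After finitely many steps,

$$\|w\|_{L^\infty(0,b;W)}\le C_b\big(1+|y_0|+\|w\|_{0,T}\big),\qquad b<T. \tag{6.4}$$

**Regularity before $T$.** We need an energy estimate.

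**LEMMA 3.** *Let $\omega=(z,v)$ be a trajectory on $[a,T]$, and let $\eta$ be Lipschitz and zero on $[0,a]$. Let $\pi$ be an $E$-valued function with $\eta'\pi\in L^2(0,T;E)$. If*

$$m\|\eta v\|_{0,T}^2\le-2\int_0^T\eta\eta'(\pi,z)\,dt,$$

*then $\|\eta\omega\|_{0,T}\le C\big(\|\eta'\pi\|_{0,T}+\|\eta'z\|_-\big)$, where $C$ depends only on the system, $m$ and $T$.*

*Proof.* By (2.1), $\|\eta z\|_{0,T}\le C(\|\eta v\|_{0,T}+\|\eta'z\|_-)$. Insert this in $m\|\eta v\|_{0,T}^2\le2\|\eta'\pi\|_{0,T}\|\eta z\|_{0,T}$ and absorb the term containing $\eta v$. ∎

Let $\eta\in C_0^\infty(]0,T[)$ and let $\tau$ be small. Apply (6.1) to $\eta^2\delta w$ and to its translate to the right by $\tau$, and subtract. This gives

$$\int\eta^2\langle\nabla L(w_\tau)-\nabla L(w),\delta w\rangle dt=-2\int\eta\eta'(\delta p,\delta y)\,dt .$$

The left side is at least $m\|\eta\,\delta u\|_{0,T}^2$. By Lemma 3, (2.1) and (6.2), we get $\|\eta\,\delta w\|_{0,T}\le C\tau$. Hence

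$$w\in H^1_{loc}(]0,T[;W). \tag{6.5}$$

**The identity (4.6).** Let $\chi$ be smooth, with $\chi(0)=0$ and $\chi'\in C_0^\infty(]0,T[)$. We do not require $\chi(T)=0$. Since $\delta y(T)=0$, the pair $\chi\,\delta w$ is still allowed in (6.1), and

$$\int_0^T\chi\langle\nabla L(w),\delta w\rangle dt=-\int_0^T\chi'(p,\delta y)\,dt .$$

Since $L(w)=0$ after $T$, integration by parts gives

$$\int_0^T\chi\big(L(w_\tau)-L(w)\big)dt=-\int_0^T\chi'(t)\int_t^{t+\tau}L(w(s))\,ds\,dt .$$

Put $\mathcal H(s)=(p(s),y'(s))-L(w(s))$. Subtracting the first formula from the second, we obtain for small $\tau$

$$\int_0^T\chi D(w_\tau,w)\,dt=\int_0^T\chi'(t)\int_t^{t+\tau}\Big[\mathcal H(s)-\big(p(s)-p(t),y'(s)\big)\Big]ds\,dt .$$

Near the support of $\chi'$, both $p$ and $y$ are $H^1$ functions with values in $E$. The contribution of the second term in the bracket is therefore at most $C\int_0^\tau r\,dr$ in absolute value. Thus

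$$\int_0^T\chi D(w_\tau,w)\,dt=\int_0^T\chi'(t)\int_t^{t+\tau}\mathcal H(s)\,ds\,dt+O(\tau^2). \tag{6.6}$$

First take $\chi$ with compact support in $]0,T[$. The left side is $O(\tau^2)$ by (4.4) and (6.5). Dividing by $\tau$ and letting $\tau\to0$ gives $\int\chi'\mathcal H\,dt=0$. So $\mathcal H$ is constant.

Next take $\chi=1$ near $T$. The right side is $\mathcal H\tau+O(\tau^2)$. By (6.5), replacing $\chi$ on the left by the characteristic function of $[a,T]$ changes the integral by $O(\tau^2)$. This proves (4.6), and $\mathcal H\ge0$ follows.

**Assertions (i) and (ii).** Apply (2.1) to $\eta\,\delta w$, where $\eta=0$ on $[0,a/2]$ and $\eta=1$ on $[a,\infty[$. With (6.5), this gives

$$\|\delta y\|_{a,\infty}\le C\big(\|\delta u\|_{a,\infty}+\tau\big). \tag{6.7}$$

By (4.4), (4.6) and (6.7),

$$\tfrac m2\|\delta u\|^2_{a,\infty}\le\mathcal H\tau+C\tau^2,\qquad \mathcal H\tau\le C\big(\|\delta u\|^2_{a,\infty}+\tau^2\big).$$

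These inequalities give (ii). If $\mathcal H=0$, the first of them and (6.7) give $\|\delta w\|_{a,\infty}\le C\tau$, which is (i).

**Assertion (iii).** We use the representative of $u$ which is continuous on $]0,T[$. Suppose that $\mathrm{Var}_2(u;[a,T[)<\infty$. Then $u$ has a limit at $T$, and this limit is zero by Lemma 2. So the extension of $u$ by zero is continuous.

For $a<c<T$,

$$\mathrm{Var}_2(u;[a,c])+\mathrm{Var}_2(u;[c,T[)\le \mathrm{Var}_2(u;[a,T[).$$

The first term tends to the right side as $c\uparrow T$. Hence $\mathrm{Var}_2(u;[c,T[)\to0$. By continuity at $T$,

$$\|\delta u\|^2_{c,\infty}=\int_c^{c+\tau}\sum_{j\ge0}\|u(t+(j+1)\tau)-u(t+j\tau)\|^2dt\le\tau\,\mathrm{Var}_2(u;[c,T[).$$

For fixed $c$ we have $\|\delta u\|_{a,c}^2=O(\tau^2)$. Therefore $\|\delta u\|^2_{a,\infty}=o(\tau)$, contrary to (ii). So the quadratic variation is infinite.

For $1/2<s<1$, Sobolev's inequality on an interval $[t_1,t_2]$ reads

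$$\|u(t_2)-u(t_1)\|^2\le C(t_2-t_1)^{2s-1}\int_{t_1}^{t_2}\!\!\int_{t_1}^{t_2}\frac{\|u(t)-u(r)\|^2}{|t-r|^{1+2s}}\,dr\,dt .$$

Summing over a partition shows that functions in $H^s$ have finite quadratic variation. Hence $s(u)\le1/2$, and Theorem 1 gives equality. ∎

**Proof of Proposition 1.** Here $p'=-A^*p$. If $(z,v)$ is a trajectory on $[T-r,T-r/2]$ ending at zero, then

$$(p(T-r),z(T-r))=-\int_{T-r}^{T-r/2}\langle B^*p,v\rangle dt .$$

Since $B^*p=\nabla h(u)\in L^2(0,T;U)$, the hypothesis gives $|p(T-r)|\le\exp(Cr^{-\gamma})$ for small $r$.

Put $\varphi(s)=B^*p(T-s)$ and let $s_0$ be small. For $s>s_0/2$,

$$\varphi(s)=B^*S^*(s-s_0/2)\,p(T-s_0/2).$$

By analyticity there is a fixed $\theta\in]0,1/8[$ such that $\varphi$ extends holomorphically to $|s-s_0|\le2\theta s_0$, with bound $\exp(Cs_0^{-\gamma})$. A Taylor polynomial $P$ of degree at most $N=O(s_0^{-\gamma})$ therefore approximates $\varphi$ within $1$ on $I=[s_0-\theta s_0,s_0+\theta s_0]$.

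Markov's inequality gives $\max_I\|P'\|\le2N^2|I|^{-1}\max_I\|P\|$. Hence $\|P\|\ge\frac12\|P(s_0)\|$ on a subinterval of $I$ of length $|I|/(4N^2)$. By Theorem 1 and (C), $e^{c\|\varphi\|}$ is integrable near $0$ for some $c>0$. Consequently

$$s_0^{1+2\gamma}\exp\big(\tfrac c2\|\varphi(s_0)\|\big)\le C .$$

Since $m\|u(T-s)\|\le\|\varphi(s)\|+C$, this proves (4.7) near $T$. Away from $T$, use (6.4). ∎

## 7. PROOF OF THEOREM 3

Put $L_0(w)=\frac12\langle Qw,w\rangle$.

**LEMMA 4.** *Let $w$ solve (P) for a quadratic cost, and let $\mathcal H=0$. For every $a\in]0,T[$ with $y'(a)\in E$, the derivative $w'$ solves (P) on $[a,T]$ with cost $L_0$ and initial state $y'(a)$. If $\ell=0$, then*

$$\|w'\|_{b,\infty}\le\frac C{b-a}\|w\|_{a,\infty},\qquad 0<a<b\le T/2, \tag{7.1}$$

*with $C$ independent of $w$, $a$ and $b$.*

*Proof.* By Theorem 2(i), $w\in H^1(a,\infty;W)$ for all $a>0$. We may therefore differentiate the state equation on $]0,\infty[$. So $w'$ is a trajectory on each $[a,\infty[$ which vanishes after $T$. In particular $y'(T)=0$.

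Let $\omega=(z,v)$ be a pair which vanishes near $0$, satisfies $z(T)=0$, and has a source $f\in L^2(0,T;E)$ vanishing near $T$. For small $\tau$, the pair $\omega_\tau-\omega$ is allowed in (6.1). Move the translation onto $w$ and $p$; the terms containing $\ell$ cancel. Dividing by $-\tau$ and passing to the limit gives

$$\int_0^T\langle Qw',\omega\rangle dt=-\int_0^T(p',f)\,dt. \tag{7.2}$$

With $f=0$ this is the first order condition for $w'$ on $[a,T]$. By convexity it implies optimality.

Now let $\eta$ be $0$ on $[0,a]$, linear on $[a,b]$ and $1$ afterwards. Take $\omega=\eta^2w'$ in (7.2); its source is $2\eta\eta'y'$. Lemma 3 gives

$$\|w'\|_{b,\infty}\le\frac C{b-a}\Big(\|p'\|_{a,b}+\|y'\|_{L^2(a,b;E_{-1})}\Big).$$

If $\ell=0$, both terms in parentheses are at most $C\|w\|_{a,\infty}$, by (6.2) with $b_0=T/2$ and by the state equation. ∎

We define numbers $\mathcal H_0,\mathcal H_1,\dots$ successively, starting with $\mathcal H_0=\mathcal H$. Suppose $\mathcal H_0=\dots=\mathcal H_{j-1}=0$. By Theorem 2(i) and Lemma 4, $w\in H^j(a,\infty;W)$ for all $a>0$, and $w^{(j)}$ is optimal for $L_0$ on $[a,T]$ for almost every $a$. Let $\mathcal H_j$ be its Hamiltonian. By (4.6), it does not depend on $a$.

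If the procedure reaches a first $k$ with $\mathcal H_k>0$, then Theorem 2 applied to $w^{(k)}$ gives all the assertions of Theorem 3.

Suppose instead that every $\mathcal H_j$ is zero. Then $w$ is $C^\infty$ on $]0,\infty[$. Fix $a_0\in]0,T/6]$. All the derivatives $w^{(j)}$, $j\ge1$, are optimal for $L_0$ on $[a_0,T]$. So they satisfy (7.1) for $a_0<a<b\le T/2$ with one constant. Divide $[2a_0,3a_0]$ into $j$ equal parts and apply (7.1) on each. This gives

$$\sup_{t\ge3a_0}\|w^{(j)}(t)\|\le\sqrt T\,\|w^{(j+1)}\|_{3a_0,\infty}\le\sqrt T\Big(\frac{Cj}{a_0}\Big)^j\|w'\|_{2a_0,\infty}.$$

Thus $w$ is real analytic on $]3a_0,\infty[$. It vanishes after $T$, so it vanishes on that whole interval. Since $a_0$ is arbitrarily small and $y$ is continuous in $E_{-1}$, we get $y_0=0$, a contradiction. ∎

## 8. PROOF OF THEOREM 4

**Differentiability of $V$.** Fix $T$, put $b=T/2$, and let $R$ be given by Lemma 1. Let $\mathcal N\subset L^2(0,T;W)$ be the closed subspace of trajectories joining $0$ to $0$. Define the bounded operator

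$$K:L^2(0,T;W)\to L^2(0,b;E_{-1}),\qquad Kw=(Ay+Bu)|_{]0,b[}.$$

For small $|\kappa|$, consider (P) with horizon $T+\kappa b$. Map $[0,(1+\kappa)b]$ linearly onto $[0,b]$ and translate the rest of the time interval. Admissible trajectories become the pairs $w$ on $[0,T]$ which join $y_0$ to $0$ and have source $\kappa Kw$. These are exactly the functions

$$w=M_\kappa\big(R(y_0,0)+\omega\big),\qquad \omega\in\mathcal N,\qquad M_\kappa=\big(I-\kappa R(0,K\,\cdot)\big)^{-1}.$$

Their cost is

$$F(\kappa,y_0,\omega)=J(w)+\kappa\int_0^bL(w)\,dt .$$

By (C), $F$ is of class $C^1$. By (2.1), $\|\omega\|_{0,T}\le C\|v\|_{0,T}$ for $\omega=(z,v)\in\mathcal N$. Since $M_\kappa=I+O(\kappa)$, the control component of $M_\kappa\omega$ has norm at least $c\|\omega\|_{0,T}$. So $F$ is strongly convex in $\omega$, uniformly for small $\kappa$.

The minimizer is therefore continuous in $(\kappa,y_0)$. It follows that $V(T+\kappa b,y_0)=\min_\omega F$ is $C^1$, and that its derivatives are those of $F$ at the minimizer. At $\kappa=0$, (6.1) gives

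$$b\,\frac{\partial V}{\partial T}=\int_0^T\langle\nabla L(w),R(0,Kw)\rangle dt+\int_0^bL(w)\,dt=\int_0^b\big(L(w)-(p,y')\big)dt=-b\,\mathcal H .$$

Thus $\mathcal H=-\partial V/\partial T$ is continuous, and both sets in the theorem are open.

If $L$ is quadratic, the minimizer solves a boundedly invertible linear equation whose coefficients are analytic in $\kappa$. In that case $V$ is real analytic in $T$.

**LEMMA 5.** *Assume (a) or (b), and let $y_0\ne0$. The solution of (P) does not vanish on any interval $]T_1,T[$ with $T_1<T$.*

*Proof.* Suppose it does. In case (a), (4.6) and (6.5) show successively that all the numbers $\mathcal H_j$ of Section 7 are zero. This was shown there to be impossible.

In case (b), take $T_1$ minimal. It is positive because $y_0\neq0$. We first show that $p$ is constant on $]T_1,T[$. By Lemma 1 on a subinterval, every $f\in C_0^\infty(]T_1,T[;E)$ is the source of a pair $\omega$ with compact support in $]T_1,T[$. Applying (6.1) to its translates gives

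$$\int(p(t+\tau),f(t))\,dt=-\Big\langle\nabla L(0),\int\omega\,dt\Big\rangle$$

for all small $\tau$. The right side does not depend on $\tau$, so $p$ equals a constant $\bar p$ on $]T_1,T[$.

By (4.5), $A\bar p=\nabla g(0)$ and $B^*\bar p=\nabla h(0)$. The function $\pi=p-\bar p$ therefore satisfies

$$\pi(T_1)=0,\qquad |\pi'+A\pi|\le C|y|,\qquad m\|u\|\le\|B^*\pi\| .$$

As in (6.3), we deduce for almost every $t<T_1$ close to $T_1$ that

$$\|u(t)\|\le C\int_t^{T_1}(s-t)^{-3/4}|y(s)|\,ds. \tag{8.1}$$

We finish with a convex weight of the kind used for backward uniqueness in [14]. Let $\varepsilon$ be small, and shift time so that $[T_1-\varepsilon,T_1]$ becomes $[0,\varepsilon]$. Then $y(\varepsilon)=0$, and $y(0)\in E$ by (6.5). For $\sigma\ge1$ put

$$\phi(t)=\sigma\Big(t+\frac{t^2}{2\varepsilon}\Big),\qquad \|f\|_\phi=\|e^\phi f\|_{0,\varepsilon}.$$

We have $\sigma\le\phi'\le2\sigma$ and $\phi''=\sigma/\varepsilon$. The constants below do not depend on $\sigma$ or $\varepsilon$. From (8.1) and Young's inequality,

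$$\|u\|_\phi\le C\sigma^{-1/4}\|y\|_\phi. \tag{8.2}$$

Let $P$ be the spectral projection of $-A$ for $]-\infty,4\sigma]$. Assumption I gives

$$\|PB\|\le e^4\|S(1/\sigma)B\|\le C\sigma^{3/4},\qquad \|(I-P)S(t)B\|\le Ce^{-3\sigma t}t^{-3/4}.$$

The second estimate and the variation of constants formula yield

$$\|(I-P)y\|_\phi\le|y(0)|+C\sigma^{-1/4}\|u\|_\phi. \tag{8.3}$$

The function $Y=e^\phi Py$ satisfies $Y'-(A+\phi')Y=e^\phi PBu$ and $Y(\varepsilon)=0$. Hence

$$C\sigma^{3/2}\|u\|_\phi^2\ge-2\int_0^\varepsilon\big(Y',(A+\phi')Y\big)dt=\big(Y(0),(A+\sigma)Y(0)\big)+\frac\sigma\varepsilon\|Py\|_\phi^2 .$$

The boundary term is at least $-3\sigma|y(0)|^2$. Combining this with (8.2) and (8.3) gives

$$\|y\|_\phi\le C|y(0)|+C\big(\varepsilon^{1/2}+\sigma^{-1/2}\big)\|y\|_\phi .$$

Fix $\varepsilon$ so small that $C\varepsilon^{1/2}\le1/4$. Then $\|y\|_\phi$ stays bounded as $\sigma\to\infty$, which forces $y=0$ on $]0,\varepsilon[$. By (8.1), $u=0$ there too. This contradicts the minimality of $T_1$. ∎

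**Density in $T$.** Let $y_0\ne0$ and $T_1<T$. Extension by zero shows that $V(T,y_0)\le V(T_1,y_0)$. Equality would make the extended solution optimal for the horizon $T$, contrary to Lemma 5. So $V(\cdot,y_0)$ is strictly decreasing, and $\mathcal H(\cdot,y_0)$ vanishes on no interval. In case (a) this function is analytic, so its zeros are isolated.

**Density in $y_0$.** Suppose that $\mathcal H(T,\cdot)$ vanishes on a nonempty open set, and choose $y_0\neq0$ in it. For $0<\tau\le1$, let $w^\tau=(y^\tau,u^\tau)$ solve (P) with horizon $T+\tau$ and initial state $y_0$.

These trajectories are bounded in $L^2$, by (2.1), (4.2) and $V(T+\tau,y_0)\le V(T,y_0)$. The operators of Lemma 1 for the horizon $T$ serve for all larger horizons. So (6.2) and (6.4) hold uniformly in $\tau$, and the controls $u^\tau$ are uniformly bounded on $[0,T/2]$. By Assumption I,

$$|y^\tau(\tau)-S(\tau)y_0|\le C\tau^{1-\alpha}.$$

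Hence $y^\tau(\tau)\to y_0$ in $E$.

The restriction of $w^\tau$ to $[\tau,T+\tau]$ is optimal for the initial state $y^\tau(\tau)$, and by (4.6) it has the same Hamiltonian as $w^\tau$. Therefore

$$\mathcal H(T+\tau,y_0)=\mathcal H(T,y^\tau(\tau))=0$$

for all small $\tau$. This contradicts the density in $T$, and the proof is complete. ∎
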